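# Depth Compression of Spectrally Normalized Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The depth of a neural network determines how much of its evaluation must be done sequentially. Burstein and Wilmes exhibited obstacles to reducing depth, and asked whether robustness might make it feasible. We give two depth compression algorithms for networks whose weight matrices have spectral norm at most 1. Each returns a ReLU network of polynomial size with squared error less than $\varepsilon$ on the whole unit ball. The first requires nondecreasing 1-Lipschitz activations and uses no data. It compresses $d$ layers of Frobenius norm at most $\Lambda$ to depth $\tilde O(1+(\Lambda^2d/\varepsilon)^{1/3})$, and it extends to recurrent networks with bounded states. The second applies to ReLU, leaky ReLU and MaxMin networks. If the data lie at average distance at least $\kappa$ from the kink of each neuron, it achieves depth $\tilde O(1/(\kappa\varepsilon))$. In that bound the original depth enters only through the hidden factors, which are polylogarithmic in the size of the network, $1/\varepsilon$ and $1/\kappa$.

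## 1 Introduction

Parallel hardware can evaluate all the neurons of a layer at once, but each layer must wait for the one before it. A shallower copy of a trained network can therefore be valuable even if it is wider. The usual way to obtain one is to train a shallow student to imitate the deep teacher [2,14], which comes with no general guarantee.

Burstein and Wilmes [5] formalized depth compression and proved two kinds of lower bounds. The problem can be as hard as learning the input distribution, and it cannot in general be solved by compressing a few consecutive layers at a time. Their stated aim was a positive guarantee. They argued that an algorithm would have to use the detailed representation of the teacher, and suggested smoothness or adversarial robustness as a possible assumption. The standard way to certify robustness is to bound the spectral norm of every layer [1,9], and that is the assumption we study.

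Known positive results leave this case open. Every ReLU network can be rewritten with two hidden layers [4], but removing even one layer can require exponential width [20]. The compression theorem of [23] reduces width and keeps depth. The closest result is due to Golowich, Rakhlin and Shamir [12]. If the product of the Frobenius norms is not much larger than the product of the spectral norms, they show that some early layer has nearly rank one, so that the later layers amount to a univariate function. This gives no vanishing error when the two norms differ by a constant factor in every layer.

A second line of work treats the forward pass as one system of equations and solves it by parallel Jacobi or Newton iterations [21,11,16]. Gonzalez et al. [13] obtain polylogarithmic time for suitable systems that forget perturbations exponentially fast. Networks with layers of norm 1 need not forget at all, and for them the worst-case guarantee in these works is one iteration per layer. For comparator circuits, a discrete relative of our networks, parallel time about the square root of the size is classical [17].

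In this paper we prove that spectrally normalized networks with nondecreasing activations compress to depth about the *cube root* of their total squared weight norm. For piecewise linear activations such as ReLU and MaxMin, we prove that depth about $1/\kappa$ suffices, where $\kappa$ measures how far the data stay from the kinks. In the second result the number of layers in the teacher matters only through logarithmic factors.

Several ingredients are borrowed. Smoothing by convolution is standard for complementarity problems [7], and our local Newton step resembles the analysis of quasi-self-concordant functions [3,6]. The damping in Section 4 is a proximal point step [19]. Reaching the exponent $1/3$ by charging rare large deviations to an energy is inspired by the maximum flow algorithm of Christiano et al. [8]. The margin argument in Section 5 is related to the perceptron mistake bound [18].

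## 2 Robustness and Compression

A network of depth $d$ is a map $f=g_d\circ\cdots\circ g_1$ on $\mathbb R^n$ with layers $g_i(x)=\sigma_i(W_ix+b_i)$, where $\sigma_i$ acts coordinatewise. Different neurons may have different activations. The *trajectory* of an input $x_0$ is the sequence $x_i=g_i(x_{i-1})$. We index layers by $i$ and neurons by $j$. We write $u_j$ for the preactivation of neuron $j$ and $\omega_j$ for the Euclidean norm of its row of weights. Neurons with $\omega_j=0$ are constants, and we ignore them.

**Definition 1.** *A network is* normalized *if all its activations are 1-Lipschitz and every $W_i$ has spectral norm at most 1. Its* weight *is $F=\sum_i\|W_i\|_F^2=\sum_j\omega_j^2$.*

The weight is the quantity penalized by weight decay. It is at most the number $N$ of neurons. For the class $\mathrm{NN}_{\Lambda,d}$ of [5], whose $d$ weight matrices have Frobenius norm at most $\Lambda$, it is at most $\Lambda^2d$ whatever the width.

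Throughout, $0<\varepsilon\le1$. We let $S\ge2$ be an upper bound on $n$, $N$, $1/\varepsilon$, the absolute values of the biases and of the activations at zero, and the parameters $R$ and $1/\kappa$ below when they occur. The notation $\tilde O$ hides a fixed power of $\log S$.

**Definition 2.** *An* $\varepsilon$-compression *of $f$ on a set $X$ is a ReLU network $h$ with a linear last layer, whose size and parameters are bounded by $\mathrm{poly}(S)$, such that $\|f(x)-h(x)\|^2<\varepsilon$ for every $x\in X$.*

An $\varepsilon$-compression of depth $T$ is an $(\varepsilon,\mathrm{NN}_{\mathrm{poly}(S),T})$-compression in the sense of [5], over all distributions on $X$ simultaneously. All our constructions are efficient. If the parameters of $f$ are rational and its activations can be evaluated in polynomial time, they run in time polynomial in $S$ and the bit length of $f$.

**Theorem 1.** *Every normalized network of weight $F$ with nondecreasing activations has an $\varepsilon$-compression on the unit ball of depth*
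$$\tilde O\big(1+(F/\varepsilon)^{1/3}\big).$$

This covers ReLU, leaky ReLU, tanh, sigmoid and softplus. At fixed accuracy, a network of width $w$ and depth $d$ is compressed to depth $\tilde O((wd)^{1/3})$. This is a saving whenever $w$ is sufficiently smaller than $d^2$.

The same bound holds when a new input arrives at every layer, as in a recurrent network.

**Theorem 2.** *Fix matrices $W_1,\dots,W_d$ of spectral norm at most 1 and total weight $F$, nondecreasing 1-Lipschitz activations, and $R\ge1$. Let $x_0=0$ and $x_i=\sigma_i(W_ix_{i-1}+b_i)$. Let $X$ be the set of sequences $(b_1,\dots,b_d)$ with entries in $[-S,S]$ for which $\|x_i\|\le R$ for all $i$. Then the map $(b_1,\dots,b_d)\mapsto x_d$ has an $\varepsilon$-compression on $X$ of depth $\tilde O(1+(R^2F/\varepsilon)^{1/3})$.*

Neither theorem assumes strict contraction or smooth activations.

With a condition on the data, the polynomial dependence on $d$ disappears. Call a network *two-sloped* if neuron $j$ has activation $\max(u,\gamma_ju)$ for some $\gamma_j\in[-1,1]$. The values $\gamma_j=0,-1,1$ give the ReLU, the absolute value and a linear neuron. MaxMin networks [1] are included, since sorting a pair amounts to one absolute value between two orthogonal maps.

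**Definition 3 (Margin).** *Let $0<\kappa\le1$ and let $D$ be a distribution on the unit ball. A two-sloped network has* margin $\kappa$ over $D$ *if all but at most $\kappa^{-2}$ of its nonlinear neurons satisfy $\mathbb E_{x\sim D}|u_j(x)|\ge\kappa\,\omega_j$.*

The ratio $|u_j|/\omega_j$ is the distance from the input of the layer to the hyperplane where neuron $j$ bends. Only its average is constrained, so the data may lie on both sides of the hyperplane.

**Theorem 3.** *If a normalized two-sloped network has margin $\kappa$ over $D$, then it has an $\varepsilon$-compression on the unit ball of depth*
$$\tilde O\big(1/(\kappa\varepsilon)\big).$$
*Given $\kappa$, the compression can be found with probability at least $1-\beta$ from $O(\kappa^{-2}\log(2N/\beta))$ unlabeled samples of $D$.*

For example, suppose the input of every layer has covariance at least $\lambda I$ under $D$. Let $t,t'$ be independent copies of $u_j/\omega_j$. Then $|t-t'|\le2$, so
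$$\lambda\le\tfrac12\mathbb E(t-t')^2\le\mathbb E|t-t'|\le2\,\mathbb E|t|.$$
The margin is thus at least $\lambda/2$, and depth $\tilde O(1/(\lambda\varepsilon))$ suffices. A normalized two-sloped network can make essential use of great depth only if some hidden representation is nearly degenerate.

These results avoid both obstacles of [5]. The teachers in its learning lower bounds have Lipschitz constant $\Lambda^d$, and our algorithms are not local, since every stage acts on all layers at once.

## 3 Sequential vs. Parallel Evaluation

When two evaluations are compared, $\Delta$ denotes the difference between corresponding quantities. Summing over the layers gives the following.

**Proposition 1.** *Compare evaluations of two networks with the same biases and the same weight matrices, of spectral norm at most 1. Suppose the outputs $y_j$ of each neuron satisfy $(\Delta y_j)^2\le(\Delta u_j)^2+c_j$, where $c_j\in\mathbb R$. Then $\|\Delta x_d\|^2\le\|\Delta x_0\|^2+\sum_jc_j$.*

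Let $Z$ have density $e^{-|z|}/2$, so that $\mathbb EZ=0$ and $\mathbb EZ^2=2$. The *$\nu$-smoothing* of a function $\phi_0$ is $\phi(u)=\mathbb E\,\phi_0(u+\nu Z)$. A normalized network is *$\delta$-smooth* if the activation of each neuron $j$ is the $(\delta\omega_j)$-smoothing of a 1-Lipschitz function.

**Lemma 1.** *Let $\phi$ be the $\nu$-smoothing of a 1-Lipschitz function $\phi_0$.*

1. *For all $u,u^*$, we have $(\phi(u)-\phi_0(u^*))^2\le(u-u^*)^2+2\nu^2$.*
2. *If $|u-\hat u|\le\nu/8$ and $a=\phi'(\hat u)$, then $|\phi'(u)-a|\le(1-a^2)/6$.*

*Proof.* By Jensen's inequality, the left side of the first claim is at most $\mathbb E(u+\nu Z-u^*)^2$.

For the second claim, $1+\phi'$ and $1-\phi'$ are convolutions of nonnegative functions with the density of $\nu Z$. A shift by at most $\nu/8$ changes that density, and hence both convolutions, by a factor between $e^{-1/8}$ and $e^{1/8}$. Therefore $|\phi'(u)-a|\le(e^{1/8}-1)(1-|a|)\le(1-a^2)/6$. ∎

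We describe our compressions as Boolean circuits of fan-in two and convert them to networks afterwards. Every number we handle is bounded by $\mathrm{poly}(S)$ and is needed only to accuracy $\tau=S^{-C}$, where the constant $C$ may be taken as large as required. Such a number has $O(\log S)$ bits. Any function of a constant number of them can be tabulated by a circuit of size $\mathrm{poly}(S)$ and depth $O(\log S)$. We call a circuit *shallow* if it has size $\mathrm{poly}(S)$ and depth $\tilde O(1)$.

The next lemma is the basic step of both algorithms. It turns a rough guess of a trajectory into an accurate one. The error allowed in the guess does not depend on the depth.

**Lemma 2.** *Consider a $\delta$-smooth network in which $1/\delta$, the biases and the activations at zero are bounded by $\mathrm{poly}(S)$. There is a shallow circuit that takes an input $x_0$ and guesses $\hat x_0,\dots,\hat x_{d-1}$, and returns an estimate of each $x_m$ with the following guarantee. If $\|\hat x_i-x_i\|\le\delta/8$ for all $i<m$, then the estimate of $x_m$ has error at most $\tau$. The bias and activation of each neuron may depend on a constant number of additional inputs to the circuit.*

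*Proof.* Let $\hat u_j$ be the preactivation of neuron $j$ computed from the guesses, and let $\phi_j$ be its activation. Put $a_j=\phi_j'(\hat u_j)$, and let $\pi_j$ be the projection onto the interval $\hat u_j\pm\delta\omega_j/8$. Define
$$\psi_j(u)=\phi_j(\pi_j u)-a_j\,\pi_j u .$$
By Lemma 1, $\psi_j$ has Lipschitz constant at most $(1-a_j^2)/6$. Replace each activation by $a_ju+\psi_j(u)$. This agrees with $\phi_j$ on the interval, so under the hypothesis the trajectory is unchanged up to layer $m$. It suffices to evaluate the modified network.

We do this iteratively, starting from the guesses. Given preactivations $u_j^{\rm old}$, run the affine network with activations $u\mapsto a_ju+\psi_j(u_j^{\rm old})$ on $x_0$ to obtain new ones. Let $\zeta_j$ and $\xi_j$ be the errors of the old and new preactivations relative to the modified network. The new output of neuron $j$ has squared error at most
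$$a_j^2\xi_j^2+(1-a_j^2)\Big(\tfrac13|\xi_j\zeta_j|+\tfrac1{36}\zeta_j^2\Big)\le\xi_j^2+(1-a_j^2)\Big(-\tfrac12\xi_j^2+\tfrac1{12}\zeta_j^2\Big).$$
Write $\|\zeta\|_a^2=\sum_j(1-a_j^2)\zeta_j^2$. Proposition 1, applied to the whole network, gives $\|\xi\|_a^2\le\|\zeta\|_a^2/6$. Applied to each initial segment, it shows that the new output of every layer has squared error at most $\|\zeta\|_a^2/12$. The initial error is $\mathrm{poly}(S)$, so $O(\log S)$ iterations suffice.

One iteration composes $d$ affine maps whose linear parts have norm at most 1. A shallow circuit computes all the partial compositions by parallel prefix [15]. The quantities $a_j$ and $\psi_j$ are read from tables indexed by the rescaled preactivations $(u_j-b_j)/\omega_j$ and $(\hat u_j-b_j)/\omega_j$, in which they are $\mathrm{poly}(S)$-Lipschitz, and by the additional inputs. Each iteration can thus be performed to any inverse polynomial accuracy. Rounding errors do not accumulate, because the iteration contracts $\|\cdot\|_a$, which is at most the Euclidean norm. ∎

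Simulating circuits by networks is standard (see, e.g., [22]). A little care gives a guarantee at every real input.

**Lemma 3.** *Let $f$ be bounded by $\mathrm{poly}(S)$ on $X\subseteq[-S,S]^n$, and let $\eta=1/\mathrm{poly}(S)$. Consider a circuit of size $\mathrm{poly}(S)$ and depth $T$. Suppose that for every $x\in X$ and every $x'\in\eta\mathbb Z^n$ with $\|x'-x\|_\infty\le2\eta$, its output on $x'$ is within $\sqrt\varepsilon/2$ of $f(x)$. Then $f$ has an $\varepsilon$-compression on $X$ of depth $O(T+\log S)$.*

*Proof.* Implement AND by $\max(a+b-1,0)$ and NOT by $1-a$. These gates keep values in $[0,1]$, so the number represented by the output wires is bounded by $\mathrm{poly}(S)$ even on fractional inputs.

Make $M$ copies, indexed by $s=0,\dots,M-1$. Copy $s$ applies to each coordinate of $x$ the ramps that rise from 0 to 1 on
$$\big[(l+s/M)\eta,\ (l+(s+1)/M)\eta\big],$$
for all integers $|l|\le S/\eta+3$. Each ramp is a difference of two ReLUs. If no coordinate lies in the interior of one of these intervals, the ramps give a unary encoding of an admissible $x'$. We convert it to binary and feed it to the circuit.

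Each coordinate spoils at most one copy. The average of the $M$ outputs therefore has error at most $\sqrt\varepsilon/2+\mathrm{poly}(S)\,n/M$. This is less than $\sqrt\varepsilon$ for a suitable $M=\mathrm{poly}(S)$. ∎

## 4 Depth vs. Weight

Lemma 2 suggests an algorithm: smooth the network, and move its input from $0$ to $x$ in about $1/\delta$ steps. By Lemma 1, smoothing costs squared error $2\delta^2F$, so this needs about $\sqrt{F/\varepsilon}$ steps.

We improve on this in two ways. First, we give each neuron a memory, so that it takes about $k$ steps to respond fully to a change. Such a neuron can be smoothed at only $1/k$ of the cost. The difficulty is that many delayed responses may arrive together and move some layer too far for Lemma 2. So, second, we discard any such movement, and prove that the total amount discarded is small.

Fix an integer $k\ge1$ and a neuron with row norm $\omega$ and nondecreasing 1-Lipschitz activation $\sigma$. The function $\rho(u)=u-\sigma(u)$ is also nondecreasing and 1-Lipschitz. Since $v\mapsto v+k\rho(v)$ is a bijection of $\mathbb R$, we may define $\rho_k$ by
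$$\rho_k(v+k\rho(v))=\rho(v). \tag{1}$$
The difference quotients of $\rho_k$ have the form $\lambda/(1+k\lambda)$ with $\lambda\in[0,1]$, so they lie in $[0,1/(k+1)]$. The same holds for the $(\delta\omega)$-smoothing $\bar\rho$ of $\rho_k$.

The *damped neuron* with preactivation $u$ and *memory* $m$ has *response* $r$ and output $p$ given by
$$r=\bar\rho(u+km),\qquad p=u-r .$$
For fixed $m$, the map $u\mapsto p$ is the $(\delta\omega)$-smoothing of a 1-Lipschitz function. For fixed $u$, the map $m\mapsto r$ is a contraction with factor $k/(k+1)$. Call its fixed point the *equilibrium memory*, and let $\bar\sigma(u)$ be the output at equilibrium.

**Lemma 4.** *The damped neuron has the following properties.*

1. *Any two evaluations satisfy $(\Delta p)^2+(k+1)(\Delta r)^2\le(\Delta u)^2+k(\Delta m)^2$. In particular, $\bar\sigma$ is 1-Lipschitz.*
2. *Every evaluation satisfies $|p-\bar\sigma(u)|\le k|r-m|$.*
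3. *For all $u,u^*$, we have $(\bar\sigma(u)-\sigma(u^*))^2\le(u-u^*)^2+\delta^2\omega^2/(k+1)$.*

*Proof.* The bound on difference quotients gives $(k+1)(\Delta r)^2\le\Delta r\,(\Delta u+k\Delta m)$. Hence
$$(\Delta p)^2=(\Delta u)^2-2\Delta u\Delta r+(\Delta r)^2\le(\Delta u)^2-(2k+1)(\Delta r)^2+2k\,\Delta r\Delta m .$$
The first claim follows from $2\Delta r\Delta m\le(\Delta r)^2+(\Delta m)^2$. At equilibrium $\Delta m=\Delta r$, so $|\Delta p|\le|\Delta u|$.

If $m_\infty$ is the equilibrium memory, then $|r-m_\infty|\le\frac k{k+1}(|m-r|+|r-m_\infty|)$. Rearranging gives the second claim.

For the third, let $r=u-\bar\sigma(u)$ and $r^*=\rho(u^*)$, and put $q=u+kr$ and $q^*=u^*+kr^*$. Then $r=\bar\rho(q)$, and $r^*=\rho_k(q^*)$ by (1). Apply the first part of Lemma 1 to the 1-Lipschitz function $q\mapsto2(k+1)\rho_k(q)-q$. This gives
$$\big(2(k+1)\Delta r-\Delta q\big)^2\le(\Delta q)^2+2\delta^2\omega^2 .$$
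Expanding and substituting $\Delta q=\Delta u+k\Delta r$, we get $(\Delta r)^2-\Delta r\Delta u\le\delta^2\omega^2/(2(k+1))$. The claim follows because $(\Delta u-\Delta r)^2\le(\Delta u)^2+2\big((\Delta r)^2-\Delta r\Delta u\big)$. ∎

Let $\bar f=\bar g_d\circ\cdots\circ\bar g_1$ be the network obtained by replacing every $\sigma$ with $\bar\sigma$. For a parameter $1\le G\le\mathrm{poly}(S)$, set
$$\theta=8G/k,\qquad\delta=24\theta .$$
Choose $k=O(1+(G^2F/\varepsilon)^{1/3})$ large enough that $(192G)^2F/k^3\le\varepsilon/16$. Lemma 4 and Proposition 1 then give, for all $x$ and $x^*$,
$$\|\bar f(x)-f(x^*)\|^2\le\|x-x^*\|^2+\frac{\delta^2F}{k+1}\le\|x-x^*\|^2+\frac{\varepsilon}{16}. \tag{2}$$
The same bound holds for any run of consecutive layers.

The *defect* of a sequence $z_0,\dots,z_d$ for the input $x$ is
$$\|z_0-x\|+\sum_{i=1}^d\|z_i-\bar g_i(z_{i-1})\| .$$
Since the layers are 1-Lipschitz, the defect bounds the distance from each $z_i$ to the corresponding point of the trajectory of $x$ under $\bar f$. The main step in the proofs of Theorems 1 and 2 is to halve it.

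**Lemma 5.** *There is a circuit of size $\mathrm{poly}(S)$ and depth $\tilde O(k)$ that, given $x$ and a sequence of defect $\Gamma\le G$, returns a sequence of defect at most $\Gamma/2+\tau$.*

*Proof.* We define a process in exact arithmetic, analyze it, and then show how a circuit follows it.

*The process.* Introduce *offsets* $e_0^0=z_0-x$ and $e_i^0=z_i-\bar g_i(z_{i-1})$. Give every neuron the equilibrium memory for its preactivation in the sequence $z$. With offset $e_i^0$ added to the output of layer $i$, the network of damped neurons has trajectory $x_i^0=z_i$. Let $r_i^0$ and $p_i^0$ be the responses and outputs of layer $i$.

At step $t=1,\dots,T$, the input is $x_0^t=x+e_0^t$. Layer $i$ has preactivations $W_ix_{i-1}^t+b_i$ and memories $r_i^{t-1}$. It produces responses $r_i^t$ and outputs $p_i^t$, and we set
$$x_i^t=p_i^t+e_i^t,\qquad e_i^t=e_i^{t-1}-\mathbf 1(t\le k)\,\frac{e_i^0}{k}-c_i^t .$$
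The rule for $e_i^t$ also applies to $i=0$, with $c_0^t=0$. Thus the original offsets are removed over the first $k$ steps.

In this proof, $\Delta$ denotes the difference between step $t$ and step $t-1$, and $\Delta r_i^0=0$. For $i\ge1$, the vector $c_i^t$ may be chosen in any way that satisfies one of two conditions:

- (a) $c_i^t=0$ and $\|\Delta p_i^t\|\le2\theta$;
- (b) $\|\Delta p_i^t\|\ge\theta$ and $\|\Delta p_i^t-c_i^t\|\le\theta/2$.

We call case (b) a *cut*. Since $\|e_i^0\|/k\le\theta/8$, in both cases, and also for $i=0$,
$$\|\Delta x_i^t\|\le2\theta+\theta/8<3\theta=\delta/8. \tag{3}$$
Let $\ell_i^t=\|\Delta p_i^t\|^2-\|\Delta p_i^t-c_i^t\|^2$. This is zero in case (a). At a cut, $\ell_i^t\ge\frac34\|\Delta p_i^t\|^2$ and $\|c_i^t\|\le\frac32\|\Delta p_i^t\|$, so
$$\ell_i^t\ge\tfrac34\theta^2\qquad\text{and}\qquad\ell_i^t\ge\tfrac12\theta\,\|c_i^t\| . \tag{4}$$

*Analysis.* The first part of Lemma 4, summed over layer $i$, gives
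$$\|\Delta p_i^t\|^2+(k+1)\|\Delta r_i^t\|^2\le\|\Delta x_{i-1}^t\|^2+k\|\Delta r_i^{t-1}\|^2. \tag{5}$$
Define nonnegative numbers by
$$A_i^2=\sum_t\|\Delta x_i^t\|^2,\qquad B_i^2=\sum_t\|\Delta p_i^t-c_i^t\|^2,\qquad E_i=\sum_t\big(\ell_i^t+\|\Delta r_i^t\|^2\big),$$
and let $\alpha_i=\|e_i^0\|/\sqrt k$. Summing (5) over $t$ gives $B_i^2+E_i\le A_{i-1}^2$. The triangle inequality gives $A_i\le B_i+\alpha_i$, and $A_0=\alpha_0$. We claim that
$$A_i^2+E_1+\dots+E_i\le(\alpha_0+\dots+\alpha_i)^2 .$$
Indeed, let $s=\alpha_0+\dots+\alpha_{i-1}$. By induction $B_i^2+E_1+\dots+E_i\le s^2$. In particular $B_i\le s$, so the left side of the claim is at most $s^2+2s\alpha_i+\alpha_i^2$. Taking $i=d$ yields
$$\sum_iE_i\le\Gamma^2/k. \tag{6}$$

By (4) and (6), the number of cuts in the entire process is at most $4\Gamma^2/(3k\theta^2)\le k$, and
$$\sum_{i,t}\|c_i^t\|\le\frac{2\Gamma^2}{k\theta}\le\frac\Gamma4 .$$
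After step $k$ the offsets consist only of cuts, so $\sum_i\|e_i^T\|\le\Gamma/4$ when $T\ge k$.

Let $r^t$ collect the responses of all the layers. By (6), $\|\Delta r^k\|^2\le\Gamma^2/k$. For $t>k$ we have $\Delta x_0^t=0$ and $\|\Delta x_i^t\|\le\|\Delta p_i^t\|$. Summing (5) over $i$ then gives $(k+1)\|\Delta r^t\|^2\le k\|\Delta r^{t-1}\|^2$. By the second part of Lemma 4, the defect of $x_0^T,\dots,x_d^T$ is at most
$$\sum_i\|e_i^T\|+k\sum_i\|\Delta r_i^T\|\le\frac\Gamma4+\Gamma\sqrt{kd}\,\Big(\frac k{k+1}\Big)^{(T-k)/2}.$$
This is at most $\Gamma/2$ for some $T=O(k\log S)$.

*The circuit.* With memories and offsets fixed, the network of damped neurons is $\delta$-smooth. To perform step $t$, provisionally set every $c_i^t$ to zero and apply Lemma 2 with the guesses $x_i^{t-1}$. Find the first layer where the computed value of $\|\Delta p_i^t\|$ exceeds $3\theta/2$. Cut there, taking $c_i^t$ to be the computed value of $\Delta p_i^t$. Then apply Lemma 2 again and search the later layers. The step ends when a search finds nothing.

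These decisions are valid, by induction on $i$. If the earlier layers satisfy (a) or (b), then (3) holds for them, so Lemma 2 computes $p_i^t$ accurately. The decision at layer $i$ then satisfies (a) or (b) as well. Each application of Lemma 2 either makes a cut or ends a step, so $T+k$ shallow circuits in sequence suffice.

It remains to account for rounding. Define the exact process using the vectors $c_i^t$ that the circuit actually chooses. By the first part of Lemma 4 and Proposition 1, an error of norm $\zeta$ in the memories changes the responses by at most $\zeta$ and each layer's output by at most $\sqrt k\,\zeta$. An error in one offset changes them by at most its norm. Rounding errors therefore grow only additively from step to step. With enough precision they stay within the slack in (a), (b) and (3), and add at most $\tau$ to the final defect. ∎

*Proof (Proof of Theorem 1).* Take $G=2$, and store the trajectory of the input $0$ under $\bar f$ in the circuit. For a rounded input $x'$ close to the unit ball, this sequence has defect at most 2. After $O(\log S)$ applications of Lemma 5 the defect is at most $3\tau$, so the last vector is within $3\tau$ of $\bar f(x')$. By (2), it is within $\sqrt\varepsilon/2$ of $f(x)$ when the rounding is fine enough. The circuit has depth $\tilde O(k)$, and Lemma 3 converts it to a network. ∎

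*Proof (Proof of Theorem 2).* Take $G=3R$. The rounded biases are now inputs to the circuit, as Lemma 2 permits. Rounding them moves any trajectory by at most the sum of the rounding errors. No trajectory can be stored in advance, so we build one by merging.

Arrange the layers as the leaves of a balanced binary tree. For each node, we compute a sequence of defect at most $3\tau$ for the corresponding layers of $\bar f$, started from the state $0$. At a leaf this is immediate. At an internal node, concatenate the sequences of the two children, dropping the initial state of the second.

The defect of the concatenation is at most $O(\tau)$ plus the norm of the last state of the first child. The true states have norm at most $R$. By (2), a trajectory of $\bar f$ started from $0$ at any layer stays within $R+1/4$ of them. Allowing for rounding, the defect is thus at most $3R$. Now $O(\log S)$ applications of Lemma 5 reduce it to $3\tau$.

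Nodes at the same level are treated in parallel, so the total depth is $\tilde O(k)$. At the root, (2) and Lemma 3 finish the proof as before. ∎

## 5 Depth vs. Margin

We prove Theorem 3 in two steps. A neuron that crosses to the unusual side of its kink brings the trajectory closer to the data, and this bounds the total size of all crossings. We then smooth the neurons so that the error is charged only to those crossings.

Write $u^+=\max(u,0)$ and $u^-=\max(-u,0)$. Suppose that in two evaluations the preactivation and output of a neuron are written as $u=p-r$ and $y=p-\gamma r$, where $|\gamma|\le1$. Expanding the squares gives
$$(\Delta y)^2\le(\Delta u)^2+2(1-\gamma)\,\Delta p\,\Delta r. \tag{7}$$
The activation $\max(u,\gamma u)$ has this form with $p=u^+$ and $r=u^-$.

We may *orient* neuron $j$ positively if $\mathbb E_Du_j^+\ge\kappa\omega_j/4$, and negatively if $\mathbb E_Du_j^-\ge\kappa\omega_j/4$. Its *crossing* $v_j(x)$ is $u_j^-(x)$ in the first case and $u_j^+(x)$ in the second.

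**Lemma 6.** *For any set $J$ of oriented neurons of a normalized two-sloped network, and every $x$ in the unit ball,*
$$\sum_{j\in J}(1-\gamma_j)\,\omega_j\,v_j(x)\le8/\kappa .$$

*Proof.* Compare the evaluations at $x$ and at $x'\sim D$. For every neuron,
$$\Delta p\,\Delta r=-u_j^+(x)u_j^-(x')-u_j^-(x)u_j^+(x')\le0 .$$
For $j\in J$, the expectation of this quantity is at most $-\kappa\omega_jv_j(x)/4$. Since $\|x-x'\|^2\le4$, inequality (7) and Proposition 1 give
$$0\le4-\frac\kappa2\sum_{j\in J}(1-\gamma_j)\,\omega_j\,v_j(x).\qquad∎$$

Before smoothing an oriented neuron, we move its kink toward the unusual side.

**Lemma 7.** *Let $\nu>0$, $L\ge1$ and $\sigma(u)=\max(u,\gamma u)$ with $|\gamma|\le1$. There is a $\nu$-smoothing $\phi$ of a 1-Lipschitz function such that, for all $u$ and $u_*$,*
$$(\phi(u)-\sigma(u_*))^2\le(u-u_*)^2+2(1-\gamma)\big(\nu^2e^{-L}+\nu L\,u_*^-\big).$$
*There is another for which the same holds with $u_*^+$ in place of $u_*^-$.*

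*Proof.* Let $r$ be the $\nu$-smoothing of $u\mapsto(-u-\nu L)^+$, let $p=u+r$, and let $\phi=p-\gamma r$. Then $\phi$ is the $\nu$-smoothing of a piecewise linear function with slopes $1$ and $\gamma$. Direct integration gives
$$r=(-u-\nu L)^++\tfrac\nu2e^{-|u+\nu L|/\nu},\qquad p=\max(u,-\nu L)+\tfrac\nu2e^{-|u+\nu L|/\nu}.$$
In particular $r\ge0$ and $p\ge-\nu L$. If $u\le-\nu/2$ then $p\le0$, so $pr\le0$. Otherwise, with $s=u/\nu$,
$$pr\le\tfrac12\nu^2e^{-L}\,(s+\tfrac12)e^{-s}\le\nu^2e^{-L}.$$
Therefore
$$(p-u_*^+)(r-u_*^-)=pr-p\,u_*^--r\,u_*^+\le\nu^2e^{-L}+\nu L\,u_*^-,$$
and (7) proves the first statement.

For the second, let $p$ be the $\nu$-smoothing of $(u-\nu L)^+$ and put $r=p-u$. The same calculation applies with $u$ negated and with $p$ and $r$ exchanged. ∎

*Proof (Proof of Theorem 3).* On the unit ball, each of the quantities $u_j^+/\omega_j$ and $u_j^-/\omega_j$ ranges over an interval of length at most 2. By Hoeffding's inequality, the stated number of samples estimates all their means to within $\kappa/8$, with probability at least $1-\beta$.

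Orient a nonlinear neuron toward a side whose estimate is at least $3\kappa/8$, if there is one. Every such orientation is valid. A neuron with $\mathbb E|u_j|\ge\kappa\omega_j$ has a side with rescaled mean at least $\kappa/2$. Hence at most $\kappa^{-2}$ nonlinear neurons remain unoriented.

Let $L=\ln(eN)$ and $\delta=\kappa\varepsilon/(400L)$. Replace each oriented neuron using Lemma 7 with $\nu=\delta\omega_j$. Replace every other activation by its $(\delta\omega_j)$-smoothing, which leaves linear neurons unchanged. The resulting network $\bar f$ is $\delta$-smooth. By Proposition 1 and Lemmas 1, 6 and 7, every $x$ in the unit ball satisfies
$$\|\bar f(x)-f(x)\|^2\le4N\delta^2e^{-L}+\frac{16\,\delta L}\kappa+\frac{2\delta^2}{\kappa^2}\le\frac\varepsilon{16}.$$

It remains to evaluate $\bar f$ at a rounded input $x'$, where $\|x'\|\le2$. Let $T=\lceil32/\delta\rceil$, and store the trajectory of $0$. For $t=1,\dots,T$, compute the trajectory of $(t/T)x'$ by Lemma 2, using the previous trajectory as the guess. The layers are 1-Lipschitz, so each guess has error at most $2/T+\tau\le\delta/8$.

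The last output is within $\tau$ of $\bar f(x')$, and hence within $\sqrt\varepsilon/2$ of $f(x)$ when the rounding is fine enough. The circuit has depth $\tilde O(T)=\tilde O(1/(\kappa\varepsilon))$, and Lemma 3 completes the proof. ∎

## 6 Outlook

We have not proved that either exponent is optimal. There is evidence, however, that the depth in Theorem 3 cannot be made polylogarithmic in $S$.

A comparator circuit with $m$ gates on $n$ wires is a normalized two-sloped network without biases, acting on inputs in $\{0,1/\sqrt n\}^n$. Replace each absolute value $|u|$ by $|u+\kappa|-\kappa$, absorbing the constants into the biases. The new network has margin $\kappa$ over the point mass at $0$, and its output differs from the original by at most $2\kappa m$. With $\kappa=1/(20m\sqrt n)$ and $\varepsilon=1/(100n)$, any $\varepsilon$-compression determines the output bits. Polylogarithmic depth, with parameters of polynomial bit length, would thus give every comparator circuit a Boolean circuit of polynomial size and polylogarithmic depth. Comparator circuits are conjectured to resist such parallelization [17,10].

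Our compressions have polynomial size, but the polynomials are large, and we make no claim that the constructions are practical. We leave open whether the same depths can be reached with nearly linear size, and whether Theorem 1 holds for activations that are not monotone.
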